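# The Global Geometry of Distributed Low-rank Matrix Recovery without a Boundedness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network can recover a low-rank matrix in factored form by giving each node a copy of the left factor and penalizing disagreement between neighbors. The resulting unregularized cost is known to have the strict saddle property, and distributed gradient descent is known to reach exact consensus provided its iterates stay in a ball. However, the cost is not coercive, and it has been unclear whether this proviso can be removed. In this work, we show that the answer depends on the width $r$ of the factors, and we determine the critical width up to a constant. Suppose the target and its local blocks have rank $r^\star$, and the blocks have condition number at most $\kappa$. For $r=r^\star$, on every connected network, gradient flow escapes to infinity from an open set, and every large ball contains spurious constrained minima. For matrix factorization with $r\ge(4\kappa+7)r^\star$, every local minimum on every large ball is an exact solution, for all connected networks and all weights. A similar bound holds for all restricted strongly convex and smooth losses. Above this width, a norm safeguard or a temporary weight decay makes distributed gradient descent reach exact consensus from almost every initial point. Conversely, for $r^\star\ge2$, spurious minima and divergence can occur at every multiple of $r^\star$ up to $\kappa r^\star/2000$.

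## I. Introduction

Low-rank recovery problems are commonly solved by writing the unknown as $X=UV^\top$ and running a local search on the factors. For well-conditioned losses, each critical point of the factored cost is a global minimum or a strict saddle [3], [4]. Li, Li, Zhu, Tang and Wakin [1] proved that this requires no balancing regularizer. Building on Zhu, Li, Yang, Tang and Wakin [2], they obtained the same conclusion for a *distributed* cost. There, node $j$ holds a block $V_j$ of the right factor and a copy $U_j$ of the left factor, and a quadratic penalty couples neighboring copies. For any positive weights on any connected network, the copies agree exactly at every critical point.

### A. Does the Strict Saddle Property Lead to Consensus?

Gradient descent on the distributed cost is the algorithm DGD+LOCAL of [2]. Its guarantee [2, Theorem 9] is conditioned on the event that the iterates remain in a ball. In the centralized problem, gradient flow conserves $U^\top U-V^\top V$ [5], and this can be used to prove boundedness [6]. The consensus penalty breaks the conservation law. It can be made arbitrarily small, with no progress toward agreement, by shrinking every $U_j$ and enlarging every $V_j$. A classification of critical points does not detect this motion.

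Later works use other algorithms. Examples are alternating methods with spectral initialization and repeated averaging, which also handle data-poor nodes [7], [8], and Bregman ADMM for the equality-constrained problem [9]. Decentralized gradient descent can also diverge when its step is too long for the local curvature [10]. The escape studied here is different, since it occurs in continuous time.

### B. How Wide Must the Factors Be?

The obvious remedy is to confine the factors to a large ball, or to add a little weight decay. An escaping trajectory may then stop at a spurious minimum of large norm. We ask when such minima are absent, and obtain three results.

1. At the exact rank, they are present on every connected network (Proposition III.1).
2. A width of order $\kappa r^\star$ removes them for all networks and weights (Theorem III.1). This gives convergence guarantees with no assumption on the iterates (Corollary III.2).
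3. The order $\kappa r^\star$ is necessary, even for matrix factorization (Theorem III.2).

The closest results concern overparameterization in two other settings. In centralized recovery, the required width depends on the conditioning of the *loss*, and not on that of the target [11], [12]. In noiseless synchronization of $d\times d$ orthogonal matrices, width $d+2$ suffices on every connected graph [13], [14], but the variables lie on a compact manifold. Here the domain is unbounded, and the conditioning of the *data* sets the threshold. We borrow the idea of summing second variations over a family of ambient vector fields, which goes back to Lawson and Simons [15] and underlies [13], [14].

A two-node example shows the obstruction.

**Example I.1 (Two nodes, scalar factors).** Let
$$g=\tfrac12(u_1v_1-1)^2+\tfrac12(u_2v_2-1)^2+\tfrac12(u_1-u_2)^2 .$$
Every critical point has $u_1=u_2$ and is a global minimum or a strict saddle. Start gradient flow at $u_1=-u_2=1/4$ and $v_1=-v_2=4$, where $g=1/8$. Since $g\ge1/2$ whenever some $u_jv_j$ vanishes, no variable ever changes sign. The trajectory cannot accumulate at a critical point, so it leaves every ball. At no time does a single $u$ fit both $v_1$ and $v_2$.

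Section II sets up the problem. Section III states and proves the results, and Section IV concludes.

## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Frobenius norm. The target $X^\star=[X_1^\star\ \cdots\ X_J^\star]$ has rank $r^\star\ge1$ and blocks $X_j^\star\in\mathbb R^{n\times m_j}$, where $J\ge2$. Node $j$ has a $C^2$ loss $f_j$ and variables $U_j\in\mathbb R^{n\times r}$ and $V_j\in\mathbb R^{m_j\times r}$, with $r\ge r^\star$. We stack the blocks into $U$ and $V$ and write $W=(U,V)$.

Let $L$ be the Laplacian of a connected network with positive weights, acting on the node index, so that
$$\langle U,LU\rangle=\sum_{\text{edges }\{i,j\}}w_{ij}\|U_i-U_j\|^2 .$$
Its smallest positive eigenvalue is $\lambda_2(L)$. Up to a rescaling of the weights, the distributed cost of [1], [2] is
$$g(W)=\sum_{j=1}^Jf_j(U_jV_j^\top)+\tfrac12\langle U,LU\rangle. \tag{II.1}$$
*Matrix factorization* is the case $f_j(X)=\frac12\|X-X_j^\star\|^2$. We call $W$ an *exact solution* if $U_1=\cdots=U_J$ and $U_jV_j^\top=X_j^\star$ for all $j$.

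We study $g$ on the balls $\mathcal B_\rho=\{\|W\|\le\rho\}$, together with the cost $g_\lambda=g+\frac\lambda2\|W\|^2$. One notion covers both. We say that $W$ is *stable with multiplier $\lambda\ge0$* if
$$\nabla g_\lambda(W)=0,\qquad \nabla^2g_\lambda(W)[\dot W,\dot W]\ge0\quad\text{for all }\dot W\perp W. \tag{II.2}$$
Second-order critical points of $g$ and $g_\lambda$ are stable. So is any local minimizer of $g$ on $\mathcal B_\rho$, with a multiplier that vanishes unless $\|W\|=\rho$.

The associated algorithm is
$$W^{k+1}=W^k-\eta\big(\nabla g(W^k)+\lambda_kW^k\big). \tag{II.3}$$
For $\lambda_k\equiv0$ this is DGD+LOCAL.

## III. Main Results

### A. Landscape of Wide Factorizations

We use the same regularity condition as [1], with no restriction on the ratio of its constants.

**Definition III.1** ([3]). A function $f$ is *$(2r,4r)$-restricted strongly convex and smooth* with constants $0<\alpha\le\beta$ if
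$$\alpha\|D\|^2\le\nabla^2f(X)[D,D]\le\beta\|D\|^2$$
whenever $\operatorname{rank}X\le2r$ and $\operatorname{rank}D\le4r$.

If the separable loss $\sum_jf_j(X_j)$ has this property, then so does each $f_j$, by padding with zeros.

**Assumption A.** Each $f_j$ satisfies Definition III.1 with constants $\alpha,\beta$, and $\nabla f_j(X_j^\star)=0$. Each block $X_j^\star$ has rank $r^\star$ and satisfies $\sigma_1(X_j^\star)/\sigma_{r^\star}(X_j^\star)\le\kappa$.

Put $\tau=\beta/\alpha$ and $g^\star=\sum_jf_j(X_j^\star)$. Taylor's formula gives
$$g(W)-g^\star\ge\frac\alpha2\sum_j\|U_jV_j^\top-X_j^\star\|^2+\frac12\langle U,LU\rangle, \tag{III.1}$$
so the global minimizers of $g$ are the exact solutions.

**Theorem III.1.** *Suppose that Assumption A holds and that*
$$r\ge(4\tau\kappa+\tau^2+6)\,r^\star. \tag{III.2}$$
*Set $\rho_\star^2=\sqrt{8Jr^\star}\,\|X^\star\|$, and let $W$ be stable with multiplier $\lambda$. If $\lambda=0$, then $W$ is an exact solution. If $\lambda>0$, then $\|W\|\le\rho_\star$ and, with $\bar U=\frac1J\sum_jU_j$,*
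$$\sum_j\|U_jV_j^\top-X_j^\star\|^2\le\frac{2Jr^\star\lambda^2}{\alpha^2},\qquad \sum_j\|U_j-\bar U\|^2\le\frac{2Jr^\star\tau^2\rho_\star^2\lambda^2}{\lambda_2(L)^2}. \tag{III.3}$$

Neither the width (III.2) nor the radius $\rho_\star$ depends on the edges, the weights or $\lambda$.

*Proof.* Write $d=r^\star$. After dividing $g$ and $\lambda$ by $\beta$, we may assume $\beta=1$ and $\alpha=1/\tau$. Let
$$X_j=U_jV_j^\top,\qquad \Delta_j=X_j-X_j^\star,\qquad G_j=\nabla f_j(X_j).$$
Then $G_j$ is the image of $\Delta_j$ under the Hessian of $f_j$ averaged over the segment $[X_j^\star,X_j]$. If $\operatorname{rank}D\le2r$, Definition III.1 applies to this average on the whole span of $\Delta_j$ and $D$. Hence
$$\langle G_j,\Delta_j\rangle\ge\alpha\|\Delta_j\|^2,\quad |\langle G_j,D\rangle|\le\|\Delta_j\|\|D\|,\quad |\langle G_j-\Delta_j,D\rangle|\le(1-\alpha)\|\Delta_j\|\|D\|. \tag{III.4}$$
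The first-order conditions are
$$G_jV_j+(LU)_j+\lambda U_j=0,\qquad G_j^\top U_j+\lambda V_j=0. \tag{III.5}$$
Pairing them with $U_j$ and $V_j$ and subtracting gives
$$\langle U,LU\rangle+\lambda\|U\|^2=\lambda\|V\|^2. \tag{III.6}$$
In particular, the copies agree when $\lambda=0$, as observed in [2]. The Hessian of $g_\lambda$ in a direction $(D,E)$ equals
$$\sum_j\Big(\nabla^2f_j(X_j)[\Pi_j,\Pi_j]+\lambda\|E_j\|^2+2\langle G_j,D_jE_j^\top\rangle\Big)+\langle D,(L+\lambda)D\rangle, \tag{III.7}$$
where $\Pi_j=D_jV_j^\top+U_jE_j^\top$. We distinguish two cases.

**Non-degenerate case: $\lambda>0$, or $\lambda=0$ and the common factor has rank $r$.**

*Step 1: first-order estimates.* Let $P$ be the orthogonal projector onto the column space of $X^\star$, and let $P^\perp=I_n-P$. Define
$$\gamma_j=\|PG_j\|,\quad \delta_j=\|\Delta_j\|,\quad \gamma^2=\sum_j\gamma_j^2,\quad \delta^2=\sum_j\delta_j^2,\quad b=\langle P^\perp U,(L+\lambda)P^\perp U\rangle\ge0.$$
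Here projectors act blockwise, and $\Delta$ denotes the collection of all $\Delta_j$. Pairing the first equation of (III.5) with $P^\perp U_j$ gives $\sum_j\langle G_j,P^\perp\Delta_j\rangle=-b$. By (III.4),
$$\alpha\delta^2+b\le\gamma\|P\Delta\|.$$
This implies $\delta\le\tau\gamma$ and $\alpha\|P^\perp\Delta\|^2+b\le\max_x(\gamma x-\alpha x^2)=\tau\gamma^2/4$. Therefore
$$\delta\le\tau\gamma,\qquad 2\|P^\perp\Delta\|^2+b\le\tfrac12\tau^2\gamma^2. \tag{III.8}$$
The second equation of (III.5) gives
$$\lambda\|V_j\|^2=-\langle G_j,X_j\rangle\le-\langle G_j,X_j^\star\rangle\le\gamma_j\|X_j^\star\|. \tag{III.9}$$

*Step 2: test directions.* Append $r$ rows to each matrix:
$$\hat U_j=\begin{bmatrix}U_j\\ \sqrt\lambda I_r\end{bmatrix},\quad \hat X_j=\hat U_jV_j^\top,\quad \hat G_j=\begin{bmatrix}G_j\\ \sqrt\lambda V_j^\top\end{bmatrix},\quad \hat X_j^\star=\begin{bmatrix}X_j^\star\\0\end{bmatrix}.$$
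Extend $P$ by zero to $\mathbb R^{n+r}$. Let $Q_j$ be the orthogonal projector onto the column space of $\hat U_j$. It has rank exactly $r$, and $Q_j\hat G_j=0$ by (III.5).

For $a\in\operatorname{range}P$ and $c\in\ker P\subset\mathbb R^{n+r}$, put $N=ac^\top$ and define $(D,E)$ by
$$\begin{bmatrix}D_j\\0\end{bmatrix}=N\hat U_j,\qquad \hat U_jE_j^\top=-Q_j\big(N\hat X_j+N^\top\hat G_j\big).$$
Since $\hat U_j$ has full column rank, this direction is uniquely determined. It is linear in $c$. All nodes apply the same shear $N$, which is what keeps the weights out of the final estimate.

Since $\operatorname{rank}\Pi_j\le2r$, the first two terms for node $j$ in (III.7) are at most
$$\|N\hat X_j+\hat U_jE_j^\top\|^2=\|(I-Q_j)N\hat X_j\|^2+\|Q_jN^\top\hat G_j\|^2.$$
The third term equals $-2\|Q_jN^\top\hat G_j\|^2-2\langle Q_jN^\top\hat G_j,N\hat X_j\rangle$. Using $c^\top a=0$, we find that node $j$ contributes at most
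$$\|(I-Q_j)a\|^2\|\hat X_j^\top c\|^2-\|Q_jc\|^2\|\hat G_j^\top a\|^2+2\,c^\top(I-Q_j)a\;\langle\hat G_j^\top a,\hat X_j^\top c\rangle. \tag{III.10}$$

*Step 3: summation.* Fix a unit vector $a$. The vectors $c\in\ker P$ for which $(D,E)\perp W$ form a subspace of codimension at most $d+1$ in $\mathbb R^{n+r}$. Let $c$ run over an orthonormal basis of this subspace, and put
$$x_j^2=\|(I-P)\hat X_j\|^2=\|P^\perp\Delta_j\|^2+\lambda\|V_j\|^2.$$
Then
$$\sum_c\|\hat X_j^\top c\|^2\le x_j^2,\qquad \sum_c\|Q_jc\|^2\ge r-d-1.$$
By Cauchy–Schwarz, the last term of (III.10) sums to at most
$$2\|(I-Q_j)a\|\,x_j\,\|\hat G_j^\top a\|\le\|(I-Q_j)a\|^2x_j^2+\|\hat G_j^\top a\|^2.$$
The terms $\langle D,(L+\lambda)D\rangle$ are nonnegative, so their sum is at most the sum over a full orthonormal basis of $\ker P$. That sum equals $b+\lambda^2rJ$, because the appended rows are the same at all nodes and are annihilated by $L$.

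Now let $a$ run over an orthonormal basis of $\operatorname{range}P$, and set $t_j=\operatorname{tr}\big(P(I-Q_j)\big)\le d$. Stability yields
$$(r-d-2)\gamma^2\le2\sum_jt_jx_j^2+db+\lambda^2rdJ. \tag{III.11}$$

*Step 4: the condition number.* We have $(I-Q_j)\hat X_j=0$ and $(I-Q_j)\hat G_j=\hat G_j$. Consequently
$$P(I-Q_j)\hat X_j^\star=P(I-Q_j)\begin{bmatrix}G_j-\Delta_j\\0\end{bmatrix}-P\hat G_j.$$
The matrix $P(I-Q_j)$ is a contraction of rank at most $d$. By (III.4), the right side therefore has norm at most $(1-\alpha)\delta_j+\gamma_j$. Since $X_j^\star$ has rank $d$, we have $P=\hat X_j^\star(\hat X_j^\star)^\dagger$, and so
$$t_j\le\big((1-\alpha)\delta_j+\gamma_j\big)\|(X_j^\star)^\dagger\|.$$
Combine this with (III.8), (III.9) and $\|X_j^\star\|\|(X_j^\star)^\dagger\|\le\kappa d$ to obtain
$$\sum_jt_j\lambda\|V_j\|^2\le\kappa d\,\gamma\big((1-\alpha)\delta+\gamma\big)\le\tau\kappa d\,\gamma^2.$$
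For the remaining part of $x_j^2$, use $t_j\le d$ and (III.8). Then (III.11) becomes
$$\big(r-d-2-2\tau\kappa d-\tfrac12\tau^2d\big)\gamma^2\le\lambda^2rdJ.$$
By (III.2), the coefficient on the left is at least $r/2$. Thus
$$\gamma^2\le2dJ\lambda^2.$$

The first bound in (III.3) now follows from $\delta\le\tau\gamma$. For $\lambda=0$ it shows that $W$ is an exact solution. For $\lambda>0$, (III.6) and (III.9) give
$$\|U\|^2\le\|V\|^2\le\gamma\|X^\star\|/\lambda\le\rho_\star^2/2.$$
Finally, (III.4) gives $\|G_jV_j\|\le\delta_j\|V_j\|$, so (III.5) implies
$$\lambda_2(L)^2\sum_j\|U_j-\bar U\|^2\le\|(L+\lambda)U\|^2\le\delta^2\rho_\star^2.$$
This proves the second bound in (III.3).

**Degenerate case: $\lambda=0$ and the common factor has rank less than $r$.**

We use the argument of [1]. Take a unit vector $z$ with $U_jz=0$ for all $j$. For $u\in\mathbb R^n$ and $t>0$, set $D_j=uz^\top$ and $E_j=-tG_j^\top uz^\top$. This direction is orthogonal to $W$, because $G_jV_j=0$. The Hessian (III.7) equals a constant independent of $t$, minus $2t\sum_j\|G_j^\top u\|^2$. Stability forces every $G_j$ to vanish, and then $\Delta_j=0$ by (III.4). ∎

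The radius is essentially optimal. Every exact solution satisfies $\|W\|^2\ge2\sqrt J\|X^\star\|_*$, where $\|\cdot\|_*$ is the nuclear norm. This lower bound equals $\rho_\star^2/\sqrt2$ when the nonzero singular values of $X^\star$ coincide.

On a ball, a positive multiplier can occur only at the boundary. Theorem III.1 therefore gives the following statement about the unregularized cost.

**Corollary III.1.** *Under the assumptions of Theorem III.1, for every $\rho>\rho_\star$, every local minimizer of $g$ on $\mathcal B_\rho$ is an exact solution.*

### B. Convergence of Distributed Gradient Descent

We can now dispense with the assumption of bounded iterates.

**Corollary III.2.** *In addition to the assumptions of Theorem III.1, let the losses be real analytic. Fix a bounded set of initial points. In each case below, the conclusion holds for every sufficiently small $\eta$ and almost every initial point in the set.*

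1. *If $\rho>\rho_\star$ and $\lambda_k=(\|W^k\|^2-\rho^2)_+^2$, then (II.3) converges to an exact solution.*
2. *If $\lambda_k\equiv\lambda>0$, then (II.3) converges to a point of $\mathcal B_{\rho_\star}$ satisfying (III.3).*
3. *Let $\lambda>0$ be sufficiently small. Take $\lambda_k=\lambda$ for $k<k_0$ and $\lambda_k=0$ afterwards. For every sufficiently large $k_0$, depending on the initial point, (II.3) converges to an exact solution.*

The first scheme coincides with DGD+LOCAL inside $\mathcal B_\rho$, but it requires the network-wide scalar $\|W^k\|$. The other two use only communication between neighbors. The proof relies on a standard result.

**Lemma III.1** ([16], [17]; see [2, Theorems 3 and 4] for locally Lipschitz gradients). *Let $\varphi$ be a coercive $C^2$ function satisfying the Łojasiewicz gradient inequality at each critical point. Fix a bounded set. For every sufficiently small step size, gradient descent on $\varphi$ converges to a critical point from every point of the set. From almost every such point, the Hessian at the limit is positive semidefinite.*

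*Proof of Corollary III.2.* The first two schemes are gradient descent on $g+\frac16(\|W\|^2-\rho^2)_+^3$ and on $g_\lambda$. Both functions are coercive, $C^2$ and subanalytic, so they satisfy the Łojasiewicz inequality [18]. By Lemma III.1, the limit is stable for almost every initial point.

Part 2 now follows from Theorem III.1. In part 1, the multiplier at the limit is $(\|W\|^2-\rho^2)_+^2$. If it were positive, we would have both $\|W\|>\rho$ and $\|W\|\le\rho_\star$. Hence it is zero, and $W$ is an exact solution.

For part 3, compactness gives $c,\epsilon_0>0$ and $\theta\in(0,1)$ such that
$$\|\nabla g\|\ge c(g-g^\star)^\theta\quad\text{on }\mathcal B_{\rho_\star+2}\cap\{g-g^\star\le\epsilon_0\}.$$
For small $\eta$, a gradient step from this set lowers $g$ by at least $\frac\eta2\|\nabla g\|^2$. By concavity, it lowers $(g-g^\star)^{1-\theta}$ by at least $c(1-\theta)/2$ times its length. A run that starts in $\mathcal B_{\rho_\star+1}$ with $g-g^\star$ small enough therefore has total length less than one. Its limit is a critical point in the displayed set, so it has $g=g^\star$.

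By (III.3) and (III.6), the limit in part 2 lies in $\mathcal B_{\rho_\star}$ and has $g-g^\star=O(\lambda)$. Thus $W^{k_0}$ is such a starting point when $\lambda$ is small and $k_0$ is large. ∎

### C. Landscape of Narrow Factorizations

At the exact rank, the behavior of Example I.1 occurs in every instance.

**Proposition III.1.** *Suppose that Assumption A holds and $r=r^\star$. Then the gradient flow of $g$ satisfies $\|W(t)\|\to\infty$ for a nonempty open set of initial points. For all large $\rho$, the cost $g$ has at least $2^J-2$ non-global local minimizers on $\mathcal B_\rho$.*

*Proof.* Let $U^\star$ be an orthonormal basis of the column space of $X^\star$. Put $\mu=\frac\alpha2\min_j\sigma_{r^\star}(X_j^\star)^2$. On the open set $\{g<g^\star+\mu\}$, (III.1) shows that each $U^{\star\top}U_jV_j^\top$ has rank $r^\star$. The signs of the $J$ determinants $\det(U^{\star\top}U_j)$ are therefore nonzero and locally constant on this set.

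Every sign pattern occurs. Indeed, for orthogonal matrices $O_j$ and small $t>0$, the point
$$U_j=tU^\star O_j,\qquad V_j=t^{-1}X_j^{\star\top}U^\star O_j \tag{III.12}$$
has $g-g^\star=O(t^2)$.

Fix a non-constant pattern. Gradient flow preserves it. An accumulation point of the flow would be a critical point with that pattern, which (III.6) excludes. Hence $\|W(t)\|\to\infty$.

For large $\rho$, the points of $\mathcal B_\rho$ with this pattern and $g\le g^\star+\mu/2$ form a compact set that contains a point with $g<g^\star+\mu/2$. A minimizer of $g$ on this set is a local minimizer on $\mathcal B_\rho$, and its copies disagree. ∎

If the nodes draw the $O_j$ in (III.12) independently and uniformly, the flow thus diverges with probability at least $1-2^{1-J}$.

One extra column destroys the determinant invariant. Nevertheless, the failure can persist up to the order of (III.2).

**Theorem III.2.** *Let $n\ge r^\star\ge2$, and let $r$ be a positive multiple of $r^\star$. There is a matrix factorization problem on a connected network that satisfies Assumption A with $\kappa\le2000\,r/r^\star$ and has the following properties.*

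1. *For all large $\rho$, the cost $g$ has a non-global local minimizer on $\mathcal B_\rho$.*
2. *For all small $\lambda>0$, the cost $g_\lambda$ has a non-global local minimizer with $\|W\|\asymp\lambda^{-1/4}$.*
3. *From a nonempty open set of initial points, the gradient flow of $g$ satisfies $\|V(t)\|\asymp t^{1/4}$ and $\|U(t)\|\asymp t^{-1/4}$ as $t\to\infty$.*

*In all three cases, $\min_{U'\in\mathbb R^{n\times r}}\|U'V^\top-X^\star\|$ is bounded below by a positive constant independent of $\rho$, $\lambda$ and $t$.*

*Proof.* Write $d=r^\star$ and $q=r/d$, and define $\sigma>0$ by $\sigma^2=1/(1000q)$.

**Step 1: the limiting problem.** For $U_j\in\mathbb R^{d\times r}$ of full row rank and $M_j\succ0$, let $K_j=U_jU_j^\top$ and
$$\Phi(U)=\tfrac12\langle U,LU\rangle+\tfrac12\sum_j\operatorname{tr}(M_jK_j^{-1}).$$
The $j$th trace is the least value of $\|V_j\|^2$ subject to $U_jV_j^\top=M_j^{1/2}$. Put $\Lambda_j=K_j^{-1}M_jK_j^{-1}$, and let $\Lambda$ be the corresponding block-diagonal operator. Differentiation gives $\nabla\Phi=(L-\Lambda)U$ and
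$$\nabla^2\Phi[D,D]=\langle D,(L-\Lambda)D\rangle+\sum_j\operatorname{tr}\big(\Lambda_j\dot K_jK_j^{-1}\dot K_j\big), \tag{III.13}$$
where $\dot K_j=D_jU_j^\top+U_jD_j^\top$.

We will choose $L$, $U$ and $\Lambda$ with $LU=\Lambda U$, and then define $M_j=K_j\Lambda_jK_j$. For now we allow one node, the *hub*, to have no trace term and no rank requirement. Its block of $\Lambda$ is zero.

**Step 2: the network.** Rotations are products of symmetric positive definite matrices [19]. We need factorizations whose partial products are well conditioned. For $t\in[0,\frac12]$, let
$$T_1=\begin{bmatrix}1+t&0\\0&1\end{bmatrix},\qquad T_2=\begin{bmatrix}1&t\\t&1\end{bmatrix}.$$
Polar decomposition gives $T_3\succ0$ such that $T_3T_2T_1$ is a rotation. This rotation depends continuously on $t$. It is the identity only at $t=0$, since otherwise $T_2T_1$ is not symmetric. Hence every planar rotation is a power of one of these rotations. Planar rotations generate $SO(d)$, so every element of $SO(d)$ is a product $T_k\cdots T_1$ of positive definite matrices in which each partial product $T_i\cdots T_1$ has singular values in $[\frac12,\frac94]$.

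Let $\mathbb H$ be the group of $d\times d$ signed permutation matrices of determinant one. Fix such a factorization for each of its elements. Since $d\ge2$, each row of a uniformly random $O\in\mathbb H$ is uniform over the signed coordinate vectors. In particular, $\mathbb EO=0$.

For $S\subseteq\{1,\dots,d\}$, let $A_S$ be diagonal, with entries $1$ on $S$ and $\sigma$ elsewhere. Let $\mathcal N$ be the finite set of matrices $CO$, where $O\in\mathbb H$ and $C$ is either some $A_S$ or one of the partial products. For distinct $H,H'\in\mathcal N$, write $H\sim H'$ if $H'H^{-1}$ is symmetric positive definite. We record three facts.

- This graph is connected, since each $CO$ is joined to $O$ and each $O$ is joined to $I$.
- We have $\sum_{H\in\mathcal N}H=0$, since $\mathcal N$ is invariant under right multiplication by $\mathbb H$.
- Each $HH^\top$ has condition number at most $\sigma^{-2}$.

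Let $\Omega$ be the set of tuples $\omega=(S,O_1,\dots,O_q)$ with $O_l\in\mathbb H$, and let $\mathbb E$ denote the uniform average over $\Omega$. Let $R_l\in\mathbb R^{d\times r}$ be the $l$th block row of $I_r$. The network has parameters $w>0$ and $\epsilon\in(0,\frac12)$, and three kinds of nodes:

- the hub, with $U_0=0$;
- *frame nodes* $(l,H)$ for $1\le l\le q$ and $H\in\mathcal N$, with $U_{l,H}=HR_l$;
- *pins* $\omega\in\Omega$, with $U_\omega=\frac{\epsilon}{1-\sigma^2}A_S[O_1\ \cdots\ O_q]$.

The edges are as follows.

| Edge | Weight |
|---|---|
| hub to each pin | $1/\lvert\Omega\rvert$ |
| pin $\omega$ to $(l,A_SO_l)$, for each $l$ | $\epsilon/\lvert\Omega\rvert$ |
| $(l,H)$ to $(l,H')$, when $H\sim H'$ | $\epsilon$ |
| hub to each frame node | $\epsilon w$ |

Let $p_H$ be the probability that $A_SO_1=H$. Using $\mathbb EO_l=0$, independence of the entries of $\omega$, and $\sum_HH=0$, we obtain $LU=\Lambda U$ with
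$$\Lambda_0=0,\qquad \Lambda_\omega=\frac{\sigma^2+q\epsilon}{|\Omega|}I,$$
$$\Lambda_{l,H}=\epsilon\Big[wI+\sum_{H'\sim H}(I-H'H^{-1})+p_H\Big(1-\frac{\epsilon}{1-\sigma^2}\Big)I\Big].$$
Fix $w$ so large that every $\Lambda_{l,H}$ is positive definite with condition number at most $4$, for all $\epsilon\in(0,\frac12)$. Then each $M_j^{1/2}$ has condition number at most $2\sigma^{-2}=2000q$.

**Step 3: the Hessian.** We claim that, for small $\epsilon$, the form (III.13) is positive semidefinite and vanishes only on directions $UB$ with $B$ skew-symmetric.

On the frame coordinates, consider the quadratic form
$$\mathcal Q(D)=\sum_l\sum_{\{H,H'\}:\,H\sim H'}\big\|T^{1/2}D_{l,H}-T^{-1/2}D_{l,H'}\big\|^2,\qquad T=H'H^{-1}.$$
By connectedness, its kernel consists of the arrays $D_{l,H}=HR_lB$ with $B\in\mathbb R^{r\times r}$. Let $\nu>0$ be its smallest positive eigenvalue, which does not depend on $\epsilon$.

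Write any direction as $D=UB+D'$, where the frame part $D'_{\rm f}$ of $D'$ is orthogonal to $\ker\mathcal Q$. Let $\Gamma=D_0=D'_0$ and $e_\omega=D'_\omega-\Gamma$. Since $(L-\Lambda)UB=0$, we may replace $D$ by $D'$ in the first term of (III.13). Expanding and discarding nonnegative terms gives
$$\begin{aligned}\langle D,(L-\Lambda)D\rangle\ge{}&\mathbb E\|e_\omega\|^2-\sigma^2\mathbb E\|D'_\omega\|^2+\epsilon\mathcal Q(D')\\&-2\epsilon w\Big\langle\Gamma,\sum_{l,H}D'_{l,H}\Big\rangle-2\epsilon\,\mathbb E\Big\langle D'_\omega,\sum_lD'_{l,A_SO_l}\Big\rangle.\end{aligned}$$
By Young's inequality, the second line is at least
$$-\tfrac12\epsilon\nu\|D'_{\rm f}\|^2-C_0\epsilon\big(\|\Gamma\|^2+\mathbb E\|D'_\omega\|^2\big),$$
with $C_0$ independent of $\epsilon$. Fix $\epsilon$ with $C_0\epsilon\le\sigma^2$. Since $\|D'_\omega\|^2\le2\|e_\omega\|^2+2\|\Gamma\|^2$, we get
$$\langle D,(L-\Lambda)D\rangle\ge\tfrac12\mathbb E\|e_\omega\|^2-5\sigma^2\|\Gamma\|^2+\tfrac12\epsilon\nu\|D'_{\rm f}\|^2. \tag{III.14}$$

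Only the motion $\Gamma$ of the hub remains to be controlled, and the trace terms of the pins do this. Let $Y=q^{-1/2}[O_1\ \cdots\ O_q]$, which has orthonormal rows. For $Z\in\mathbb R^{d\times r}$, with subscripts $i,k$ denoting rows, define
$$\pi_\omega(Z)=\big(\langle Z_i,Y_k\rangle+\sigma\langle Z_k,Y_i\rangle\big)_{i\notin S,\ k\in S}.$$
Then $\|\pi_\omega(Z)\|^2\le2\|Z\|^2$. At a pin,
$$K_\omega^{-1/2}\dot K_\omega=A_S^{-1}D_\omega Y^\top A_S+YD_\omega^\top.$$
The entries of this matrix with $i\notin S$ and $k\in S$ form $\pi_\omega(D_\omega)/\sigma$. Hence the trace terms in (III.13) sum to at least $\mathbb E\|\pi_\omega(D_\omega)\|^2$. Because $D_\omega=\Gamma+U_\omega B+e_\omega$, Cauchy–Schwarz gives
$$\|\pi_\omega(D_\omega)\|^2+\tfrac12\|e_\omega\|^2\ge\tfrac15\|\pi_\omega(\Gamma)+\pi_\omega(U_\omega B)\|^2.$$

Negating rows $i$ and $k$ of all the $O_l$ preserves the law of $\omega$. It changes the sign of $\pi_\omega(\Gamma)_{ik}$. It leaves unchanged $\pi_\omega(U_\omega B)_{ik}$, which is a fixed multiple of $Y_i(B+B^\top)Y_k^\top$. The two arrays are therefore orthogonal in expectation.

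Next, $\mathbb E\,Y_k^\top Y_k=I_r/r$, and for $i\ne k$ the event $\{i\notin S,\ k\in S\}$ has probability $\frac14$. Using $(x+\sigma y)^2\ge\frac12x^2-\sigma^2y^2$, we obtain
$$\mathbb E\|\pi_\omega(\Gamma)\|^2\ge\frac{d-1}{4r}\Big(\frac12-\sigma^2\Big)\|\Gamma\|^2\ge\frac{\|\Gamma\|^2}{32q}.$$
Together with (III.14), this yields
$$\nabla^2\Phi[D,D]\ge\Big(\frac1{160q}-\frac1{200q}\Big)\|\Gamma\|^2+\tfrac12\epsilon\nu\|D'_{\rm f}\|^2\ge0.$$

Suppose the Hessian vanishes on $D$. Then $\Gamma=0$ and $D'_{\rm f}=0$. By (III.13) and (III.14), also $e_\omega=0$ and every $\dot K_j=0$. Thus $D=UB$, and $C=B+B^\top$ satisfies $U_jCU_j^\top=0$ at all nodes.

The frame nodes show that the diagonal $d\times d$ blocks of $C$ vanish. The pins then give $\sum_{l\ne l'}O_lC_{ll'}O_{l'}^\top=0$. Average over all but two of the $O_l$ and take the $(1,1)$ entry. This shows that every entry of every $C_{ll'}$ is zero, which proves the claim.

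Call the constructed point $U^\circ$. Since $\Phi$ is invariant under right multiplication by $O(r)$, the claim implies that $\Phi>\Phi(U^\circ)$ near the orbit of $U^\circ$, except on the orbit itself.

We now remove the hub by minimizing over $U_0$. This replaces $L$ by the Laplacian on the remaining nodes with positive weights $w_{ij}+w_{i0}w_{j0}/\sum_kw_{k0}$. The minimizing $U_0$ is continuous in the other variables and vanishes on the orbit. Hence the orbit remains a strict local minimum, and $LU^\circ=\Lambda U^\circ$ still holds.

**Step 4: return to the cost $g$.** Let $X_j^\star\in\mathbb R^{n\times d}$ be $M_j^{1/2}$ padded with zero rows. Set $V_j^\circ=M_j^{1/2}K_j^{-1}U_j^\circ$, and then pad $U_j^\circ$ in the same way. Each $V_j^\circ$ has rank $d$, and the stacked matrix $V^\circ$ has rank $r$. Let $\mathcal O$ be the $O(r)$-orbit of $(U^\circ,V^\circ)$, and define
$$\Psi_s(U,V)=\tfrac12\langle U,LU\rangle+\tfrac12\|V\|^2+\frac s2\sum_j\|U_jV_j^\top-X_j^\star\|^2.$$
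Write $\psi$ for its value on $\mathcal O$, and let $v=\|V^\circ\|^2$.

Let $\mathcal M$ be the set where all residuals vanish. On $\mathcal M$, the value of $\Psi_s$ is at least that of $\Phi$ at the top $d$ rows of the $U_j$. Equality requires each $V_j$ to have least norm and the lower rows of the $U_j$ to agree across nodes. Near $\mathcal O$, such common lower rows must vanish, because they annihilate $V^\top$ and $V$ has rank $r$. Hence $\Psi_s>\psi$ on $\mathcal M\setminus\mathcal O$ near $\mathcal O$.

Moreover, no $U'$ satisfies $U'V^{\circ\top}=X^\star$. Otherwise, working in the top $d$ rows and using $(LU^\circ)_j=K_j^{-1}M_j^{1/2}V_j^\circ$, we would get
$$0<\langle U^\circ,LU^\circ\rangle=\sum_j\langle U_j^\circ-U',K_j^{-1}M_j^{1/2}V_j^\circ\rangle=0.$$

Choose a small compact neighborhood $\mathcal K$ of $\mathcal O$ in which this strict minimality holds. We may also arrange that $\langle U,LU\rangle$, each $\sigma_d(V_j)$, and $\min_{U'}\|U'V^\top-X^\star\|$ are bounded below on $\mathcal K$ by positive constants. By compactness, there is $c_0>0$ such that
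$$\Psi_s\ge\psi+c_0\quad\text{on }\partial\mathcal K\quad\text{for all large }s. \tag{III.15}$$
Define $\mathcal S_s(U,V)=(U/\sqrt s,\sqrt s\,V)$. Then
$$s\,g\big(\mathcal S_s(U,V)\big)=\Psi_s(U,V)-\tfrac12\|V\|^2. \tag{III.16}$$
All the points found below lie in sets $\mathcal S_s\mathcal K$. The last assertion of the theorem follows, because the quantity in it is unchanged by scaling $V$.

*Balls.* Take $s=\rho^2/v$. By (III.15) and (III.16), $sg\ge\psi-\frac v2+c_0$ on $\mathcal B_\rho\cap\mathcal S_s\partial\mathcal K$. Fix $a>1$ close to $1$. For large $\rho$, the point $\mathcal S_s(aU^\circ,V^\circ/a)$ lies in $\mathcal B_\rho\cap\mathcal S_s\mathcal K$ and has the smaller value $sg=a^2(\psi-\frac v2)$. A minimizer of $g$ on this compact set is therefore a local minimizer on $\mathcal B_\rho$. Its value is positive, while a large ball contains an exact solution. This proves part 1.

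*Weight decay.* Take $s=\lambda^{-1/2}$. Then $s\,g_\lambda\circ\mathcal S_s=\Psi_s+\frac\lambda2\|U\|^2$. For small $\lambda$, (III.15) shows that this function attains its minimum over $\mathcal K$ in the interior. The corresponding local minimizer of $g_\lambda$ has norm of order $\lambda^{-1/4}$ and value of order $\sqrt\lambda$. A fixed exact solution has value $O(\lambda)$. This proves part 2.

*Gradient flow.* Write $g=\mathcal P+\mathcal R$, where $\mathcal P=\frac12\langle U,LU\rangle$ and $\mathcal R$ is the fitting error. Along the flow, put $s=(\|V\|^2-\|U\|^2)/v$. The identity $\langle\nabla g,(U,-V)\rangle=2\mathcal P$ gives
$$\dot s=4\mathcal P/v,\qquad \|\nabla g\|^2\ge4\mathcal P^2/\|W\|^2.$$
For $s>0$, it follows that
$$v\,\frac{d}{dt}(sg)=4\mathcal Pg-(\|V\|^2-\|U\|^2)\|\nabla g\|^2\le4\mathcal P\mathcal R+8\mathcal P^2\frac{\|U\|^2}{\|W\|^2}.$$

Suppose that $W\in\mathcal S_s\mathcal K$ and $s$ is large. With constants depending only on the instance and $\mathcal K$, we have $\mathcal P\asymp\dot s\asymp1/s$ and $\|U\|^2/\|W\|^2\lesssim s^{-2}$. Since $\sigma_d(V_j)^2\gtrsim s$, we also have
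$$s\mathcal R\lesssim\|\nabla_Ug-LU\|^2\lesssim\|\nabla g\|^2+1/s.$$
Therefore
$$\frac d{dt}(sg)\lesssim s^{-2}\big(\|\nabla g\|^2+\dot s\big).$$
As long as $W\in\mathcal S_s\mathcal K$, the quantity $sg$ thus increases by at most $O\big(g(W(0))/s(0)^2+1/s(0)\big)$. By (III.16) and the definition of $s$,
$$\Psi_s(\mathcal S_s^{-1}W)=sg+\tfrac v2+O(s^{-2}).$$

Start at $\mathcal S_{s_1}(U^\circ,V^\circ)$ with $s_1$ large. Then $s(0)/s_1\to1$, the rescaled initial point lies in $\mathcal M$, and its $\Psi_{s(0)}$-value is $\psi+o(1)$ as $s_1\to\infty$. Fix $s_1$ large enough. For all initial points sufficiently close to this one, the preceding estimates keep $\Psi_s(\mathcal S_s^{-1}W)$ below $\psi+c_0/2$. By (III.15), the rescaled trajectory never reaches $\partial\mathcal K$. Hence $\dot s\asymp1/s$ for all time, so $s\asymp\sqrt t$. This proves part 3. ∎

For matrix factorization we have $\tau=1$. For $r^\star\ge2$, the smallest width beyond which large balls never contain spurious minima therefore lies between $\max\{1,\lfloor\kappa/2000\rfloor\}\,r^\star$ and $\lceil(4\kappa+7)r^\star\rceil$. In particular, no width depending only on $r^\star$ suffices. The networks in Theorem III.2 are large and have very uneven weights, so particular networks may need less.

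Along the trajectories in part 3, both the cost and the absolute consensus error $\sum_j\|U_j-\bar U\|^2$ tend to zero. These two diagnostics therefore do not certify that a common left factor has been found.

## IV. Conclusion

The strict saddle property of distributed low-rank recovery does not by itself give consensus, because trajectories can escape along the scaling symmetry. For losses of bounded condition number, the width needed to exclude the resulting spurious minima on all networks is of order $\kappa r^\star$. Above that width, the unregularized cost has no spurious minimum on any large ball. Distributed gradient descent with a norm safeguard or temporary weight decay then reaches an exact solution from almost every initial point. We have not proved that the safeguard can be omitted above the threshold, and we give no convergence rate. Both questions remain open.
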